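\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eto}{\xrightarrow{\,e\,}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Client Drift as a Hidden Hierarchy of Convex Objectives\\ in Federated Optimal Solution Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

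\begin{abstract}
We consider optimal solution selection in federated learning, where clients run federated averaging on $h+\eta f$ to find, among the minimizers of a convex training loss $h$, one that minimizes a second loss $f$. We ask whether the local steps have preferences of their own among these minimizers, and when such preferences overrule $f$. We answer this for exact gradients and full participation, as the stepsize $\gamma$ and the parameter $\eta$ tend to zero. First, for smooth convex subanalytic losses, client drift acts as a finite lexicographic list of convex objectives on the solution set, with weights $\gamma^{\rho_1}\gg\dots\gg\gamma^{\rho_m}$ and rational exponents $\rho_q\ge2$. The method inserts $f$ into this list at the position given by $\eta$. Every such list of exponents occurs. Second, we compute the objective of weight $\gamma^2$, show that it is zero or has a concave reciprocal, and prove a converse. Consequently, the known sufficient condition $\eta\gg\gamma^2$ is sharp: below it, the method can return the minimizer of $h$ with the worst value of $f$. Third, selection is correct for all splits of $h$ among the clients and all relative sizes of $\eta$ and $\gamma$ if and only if $h$ is locally invariant along its solution set.
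\end{abstract}

\section{Introduction}
Federated averaging (FedAvg), the basic method of federated learning (FL), lets each client take several gradient steps on its own loss before a server averages the results~\cite{mcmahan}. When the losses differ, the local steps displace the limit of the method, an effect known as client drift~\cite{scaffold}. Drift is usually measured by how far it moves the iterates \emph{away from} the solution set. In this paper we study how it moves them \emph{along} the solution set. The setting is the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ f(x):=\tfrac1N\textstyle\sum_{i=1}^N f_i(x)\qquad
\text{s.t.}\quad x\in X^*:=\displaystyle\argmin_{y\in\R^n}\ h(y):=\tfrac1N\textstyle\sum_{i=1}^N h_i(y),
\end{equation}
in which client $i$ holds two smooth convex losses $h_i$ and $f_i$.

Ebrahimi, Qiu, Cui, and Yousefian~\cite{source} address \eqref{eq:main} by self-tuned regularized FedAvg (StR-FedAvg). It runs $R$ rounds of FedAvg on the losses $h_i+\eta f_i$, with effective stepsize $\gamma=R^{-a}$ and regularization parameter $\eta=R^{-b}$. With exact gradients and full participation, their analysis~\cite[Proposition~6]{source} bounds the outer-level error by
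\begin{equation}\label{eq:known}
\mathcal O\Big(\frac1{R\gamma\eta}+\frac{\gamma^2}{\eta}\Big).
\end{equation}
The first term says that $f$ needs time to act. The second is due to drift, and it makes the bound void once $\eta\lesssim\gamma^2$, as happens when a small weight decay is combined with a moderate stepsize. One might suspect that this term is an artifact. Indeed, each client's gradient is constant on $X^*$ (Lemma~\ref{lem:basic}), so gradient dissimilarity cannot tell two solutions apart. We therefore ask: \emph{does client drift select among the solutions, and if so, what does StR-FedAvg return?}

\smallskip
\noindent{\bf Our contributions.} First, we determine what the method selects (Theorem~\ref{thm:hier} and Table~\ref{tab}). The training losses generate finitely many convex \emph{hidden objectives} $\Phi_1,\dots,\Phi_m$ with rational exponents $2\le\rho_1<\dots<\rho_m$. If $\gamma^{\rho_{q+1}}\ll\eta\ll\gamma^{\rho_q}$, the method minimizes $h$, then $\Phi_1,\dots,\Phi_q$, and only then $f$. We assume neither strong convexity, nor weak sharpness, nor second derivatives. We assume that the losses are subanalytic, and we show that the result fails for general smooth convex losses.

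Second, we identify the objective of exponent $2$ (Theorem~\ref{thm:theta}). Under quadratic growth, it measures the curvature of the clients' losses in the directions of their gradients. It is zero or has a concave reciprocal. Conversely, two clients can realize any continuous semialgebraic function of this kind, and any finite list of exponents (Theorem~\ref{thm:real}). Hence the threshold $b=2a$ suggested by \eqref{eq:known} is exact.

Third, we characterize the global losses $h$ for which drift never affects the selection, however $h$ is split among the clients (Theorem~\ref{thm:safe}). They include least squares, logistic, and squared hinge losses of linear models. For these the condition $\eta\gg\gamma^2$ can be dropped. The Huber loss of a vector residual is not among them.

\begin{table}[t]
\centering\small
\caption{What StR-FedAvg returns for $\gamma=R^{-a}$ and $\eta=R^{-b}$ as $R\to\infty$. Here $X_0=X^*$, $X_q=\argmin\Phi_q$, $\rho_0=0$, and $\rho_{m+1}=\infty$.}\label{tab}
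\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Horizon}&\textbf{Exponents}&\textbf{Limit of the output}&\textbf{Reference}\\\hline
$a+b<1$&$b/a<2$&$\argmin_{X^*}f$&\cite{source}\\\hline
$a+b<1$&$\rho_q<b/a<\rho_{q+1}$&$\argmin_{X_q}f$&Theorem~\ref{thm:hier}, Case i\\\hline
$a+b<1$&$b/a=\rho_q$&$\argmin(\Phi_q+f)$&Theorem~\ref{thm:hier}, Case ii\\\hline
$a+b>1$&$\rho_q<(1-a)/a<\rho_{q+1}$&a point of $X_q$ independent of $f$&Theorem~\ref{thm:hier}, Case iii\\\hline
\end{tabular}
\end{table}

\smallskip
\noindent{\bf Related work.} Selection by vanishing regularization is classical~\cite{attouch96}, and rates are known for centralized~\cite{kaushik,kassing} and federated~\cite{source} methods. These results give sufficient conditions for selecting the intended solution. They do not describe the output when drift dominates the regularization.

That the fixed points of FedAvg need not minimize $h$ is shown in~\cite{fedsplit,malinovsky}. On quadratics, FedAvg is gradient descent on a surrogate loss~\cite{charles21}, but in general its update is not a gradient field~\cite{charles22}. For strongly convex losses, the bias of the unique fixed point is expanded to first order in~\cite{mangold}, and exact worst-case bounds for quadratic clients are given in~\cite{wang}. With multiple minimizers, local methods recover the centralized solution in interpolating linear regression~\cite{zhu}, and a selection rule for local training in a feature model is studied in~\cite{ma}. Expansions in the stepsize give an implicit regularizer of FedAvg over short horizons~\cite{dandi,lim}. Its leading term depends only on the client gradients, so in the convex case it is constant on $X^*$. A drift toward flat regions that is driven by gradient noise, with identically distributed clients, is studied in~\cite{glasgow,gu}. The effect studied here is driven by heterogeneity and needs no noise.

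The closest results on nonunique limits concern under-relaxed cyclic projections. Baillon, Combettes, and Cominetti~\cite{bcc} identify the small-step limit under the hypothesis that the fixed points approach every solution, which corresponds to $m=0$ below. Cominetti, Roshchina, and Williamson~\cite{crw} show that the limit may fail to exist, and Example~\ref{ex:osc} adapts their zig-zag idea. Our proofs borrow two further ideas. Comparing inner iterates with shifted reference points comes from the analysis of random reshuffling~\cite{mkr}, and expanding a family of problems through successive epi-limits comes from~\cite{anzellotti,attouch96}.

\smallskip
\noindent{\bf Notation.} We write $h^*=\min h$, $\Pi_X$ for the projection onto $X$, $\I_X$ for its indicator function, $\ri X$ for its relative interior, and $\B_\delta$ for the open ball of radius $\delta$ about the origin. A function is $L$-smooth if its gradient is $L$-Lipschitz. If $\phi$ is also convex, its gradient is cocoercive: $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\frac1L\|\nabla\phi(x)-\nabla\phi(y)\|^2$. Limits are taken along sequences of parameters with $\gamma\to0$ and $\eta\to0$, and $\alpha\ll\beta$ means $\alpha/\beta\to0$. Sets converge in the Painlev\'e--Kuratowski sense. We write $E_l\eto E$ for epi-convergence: for every $x$, we have $\liminf E_l(x_l)\ge E(x)$ for all sequences $x_l\to x$, and $E_l(x_l)\to E(x)$ for some such sequence, called a recovery sequence. Epi-limits of convex functions are closed and convex~\cite[Chapter~7]{rw}. We call $X^*$ weak sharp of order $2$ if $h-h^*\ge\alpha\dist^2(\cdot,X^*)$ near $X^*$ for some $\alpha>0$.

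\section{The algorithm}
We study StR-FedAvg~\cite[Algorithm~1]{source} with exact gradients and full participation, which isolates the effect of drift. The initial point $x^0$, the number $K$ of local steps, and the global stepsize $\gamma_g\ge1$ are fixed. Given a local stepsize $\gamma_\ell$, a round starts from $y_{i,0}=x^r$ and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
y_{i,k+1}&=y_{i,k}-\gamma_\ell\big(\nabla h_i(y_{i,k})+\eta\nabla f_i(y_{i,k})\big),\qquad k=0,\dots,K-1,\\
x^{r+1}&=x^r+\tfrac{\gamma_g}{N}\textstyle\sum_{i=1}^N(y_{i,K}-x^r).
\end{aligned}
\end{equation}
The effective stepsize is $\gamma:=\gamma_\ell\gamma_gK$. We write $x^{r+1}=T_{\gamma,\eta}(x^r)$, and we denote by $F_\gamma$ the set of fixed points of $T_{\gamma,0}$, that is, of plain FedAvg.

The output is $\hat x^R=\sum_{r=0}^R\theta_rx^r$ for any nonnegative, nondecreasing weights that sum to one. This covers the last iterate and, with $R-1$ in place of $R$, the averages used in~\cite{source}.

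\section{Main results}
In this section, we state the selection theorem, describe the hidden objectives, and characterize the losses that have none.

\subsection{The hidden hierarchy}
\begin{assumption}\label{as:main}
Each $h_i$ is convex and $L_h$-smooth, each $f_i$ is convex and $L_f$-smooth, and $f$ is coercive. The set $X^*$ is the sum of a nonempty compact set and a linear subspace $V$. We put $L:=L_h+L_f$.
\end{assumption}

\begin{assumption}\label{as:tame}
Each $h_i$ is subanalytic.
\end{assumption}

Assumption~\ref{as:main} allows both bounded and affine solution sets. Assumption~\ref{as:tame} holds for continuous semialgebraic functions, for real-analytic functions, and for their sums and compositions~\cite{vdm}.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:main} hold. The vectors $g_i:=\nabla h_i(x^*)$ and the functions
\[
D_i(x):=h_i(x)-h_i(x^*)-\langle g_i,x-x^*\rangle
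\]
do not depend on $x^*\in X^*$. We have $\sum_ig_i=0$ and $\frac1N\sum_iD_i=h-h^*$. Each $D_i$ is nonnegative, vanishes on $X^*$, and is invariant under translations by $V$.
\end{lemma}

We put $\zeta:=\max_i\|g_i\|$. Below we use the conventions $\rho_0=0$, $\rho_{m+1}=\infty$, and $\gamma^\infty=0$.

\begin{theorem}[Selection by StR-FedAvg]\label{thm:hier}
Let Assumptions~\ref{as:main} and~\ref{as:tame} hold. There exist an integer $m\ge0$, rational numbers $2\le\rho_1<\dots<\rho_m$, closed convex sets
\[
X^*=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_m\ne\emptyset,
\]
and closed convex functions $\Phi_1,\dots,\Phi_m$ with $\overline{\dom\Phi_q}=X_{q-1}$, $\min\Phi_q=0$, and $\argmin\Phi_q=X_q$. They depend only on $h_1,\dots,h_N$, $K$, and $\gamma_g$. We have $F_\gamma\to X_m$, and the following hold as $\gamma,\eta\to0$.

\smallskip
\noindent[Case i] If $R\gamma\eta\to\infty$ and $\gamma^{\rho_{q+1}}\ll\eta\ll\gamma^{\rho_q}$ for some $0\le q\le m$, then
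\[
\dist\big(\hat x^R,\ \textstyle\argmin_{X_q}f\big)\to0.
\]
\noindent[Case ii] If $R\gamma\eta\to\infty$ and $\eta/\gamma^{\rho_q}\to c\in(0,\infty)$ for some $1\le q\le m$, then
\[
\dist\big(\hat x^R,\ \argmin(\Phi_q+cf)\big)\to0.
\]
\noindent[Case iii] If $R\gamma\eta\to0$ (for instance, $\eta=0$) and $\gamma^{\rho_{q+1}}\ll(R\gamma)^{-1}\ll\gamma^{\rho_q}$ for some $0\le q\le m$, then $\hat x^R\to u_q$. Here $u_0$ is the limit of the gradient flow of $h$ from $x^0$, and for $q\ge1$, $u_q$ is the limit of the subgradient flow of $\Phi_q$ from $u_{q-1}$.
\end{theorem}

\begin{remark}
The rule $b<a$ prescribed in~\cite{source} lies in the sector $q=0$, so the theorem is consistent with that work. In the other sectors, drift can change the output by a distance that does not vanish with the stepsize, although the training loss tends to $h^*$. By Case iii, the objective $\Phi_q$ needs about $\gamma^{-1-\rho_q}$ rounds to act.
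\end{remark}

\begin{remark}[Stochastic gradients]\label{rem:noise}
Suppose that the $f_i$ are $\mu_f$-strongly convex and that the gradients in \eqref{eq:alg} are replaced by conditionally unbiased estimates with variance at most $\sigma^2$. If $\gamma L\le\frac13$ and $0<\eta\le1$, the mean squared distance between the noisy and exact iterates is at most $3K\gamma\sigma^2/(\mu_f\eta)$ in every round (Appendix~C). Thus Cases i and ii hold in probability whenever $\gamma\sigma^2\ll\eta$.
\end{remark}

\subsection{The form of the hidden objectives}
Let $t_k:=k/(K\gamma_g)$ and define
\[
\Lambda_\gamma(x):=\frac1{NK}\sum_{i=1}^N\sum_{k=0}^{K-1}D_i(x-\gamma t_kg_i).
\]

\begin{theorem}[The objective of exponent two]\label{thm:theta}
Let Assumptions~\ref{as:main} and~\ref{as:tame} hold. Then $\gamma^{-2}\Lambda_\gamma\eto\Theta$ for a closed convex function $\Theta\ge0$ with domain $X^*$, and the following hold.

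\smallskip
\noindent(i) If $\Theta$ is not constant on $X^*$, then $\rho_1=2$ and $\Phi_1=\Theta-\min\Theta$. Otherwise $\rho_1>2$.

\noindent(ii) Either $\Theta=0$ on all of $X^*$, or $\Theta$ is positive and $1/\Theta$ is concave on $X^*$.

\noindent(iii) Suppose that $X^*$ is weak sharp of order $2$, and let $x\in\ri X^*$. Then
\[
\Theta(x)=\min_{d\in\R^n}\frac1{NK}\sum_{i,k}Q_i(x,d-t_kg_i),\qquad\text{where }Q_i(x,d):=\lim_{t\downarrow0}t^{-2}D_i(x+td).
\]
If the $h_i$ are twice differentiable at $x$, with Hessians $H_i$, this equals
\begin{equation}\label{eq:theta}
\Theta(x)=\frac{c_2}{2N}\sum_{i=1}^Ng_i^\top H_ig_i-\frac{c_1^2}{2}\,\beta^\top H^\dagger\beta,
\end{equation}
where $H=\frac1N\sum_iH_i$, $\beta=\frac1N\sum_iH_ig_i$, $c_1=\frac1K\sum_kt_k$, $c_2=\frac1K\sum_kt_k^2$, and $\dagger$ is the pseudoinverse.
\end{theorem}

\begin{theorem}[Realization]\label{thm:real}
Fix $K\ge2$ and $\gamma_g\ge1$.

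\smallskip
\noindent(i) Let $C\subset\R^{n-1}$ be nonempty, compact, convex, and semialgebraic, and let $w:C\to(0,\infty)$ be continuous, concave, and semialgebraic. There are smooth convex semialgebraic losses $h_1,h_2$ for which $X^*=C\times\{0\}$ is weak sharp of order $2$ and $\Theta(x,0)=1/w(x)$.

\noindent(ii) Every finite set of rational numbers in $[2,\infty)$ is the set $\{\rho_1,\dots,\rho_m\}$ for some pair of smooth convex semialgebraic losses with compact $X^*$.
\end{theorem}

Take $C=[-1,1]$, $w(x)=2+x$, and $f_i=\frac12\|\cdot\|^2$. Then \eqref{eq:main} is solved by the origin, while $1/w$ has a nonzero derivative there and is minimized at $x=1$. Theorems~\ref{thm:hier}--\ref{thm:real} give the following.

\begin{corollary}[The threshold $b=2a$ is exact]
For every $K\ge2$ and $\gamma_g\ge1$, there is a two-client problem in $\R^2$, with $f$ strongly convex and $X^*$ weak sharp of order $2$, with the following property. For $a,b>0$ with $a+b<1$, the output of StR-FedAvg converges to the solution of \eqref{eq:main} if and only if $b<2a$. If $b>2a$, it converges to a maximizer of $f$ on $X^*$.
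\end{corollary}

\begin{example}[A hidden objective of the Huber loss]\label{ex:huber}
Let $\ell(r)=r-\frac12+\frac12(1-r)_+^2$ be the Huber function, and let $r_1,r_2$ be the distances from $(x,y)\in\R^2$ to $(-2,0)$ and $(2,0)$. Consider
\[
h_1=\ell(r_1)+\tfrac12(y-1)^2,\qquad h_2=\ell(r_2)+\tfrac12(y+1)^2.
\]
Then $2h-4=\frac12(1-r_1)_+^2+\frac12(1-r_2)_+^2+(r_1+r_2-4)+y^2$. Hence $X^*=[-1,1]\times\{0\}$, and it is weak sharp of order $2$. For $|x|<1$, we have $g_1=-g_2=(1,-1)$ and $H_{1,2}=\operatorname{diag}(0,\,1+\frac1{2\pm x})$. For $K=2$ and $\gamma_g=1$, formula \eqref{eq:theta} gives
\[
\Theta(x,0)=\frac3{32}+\frac{x^2(5-x^2)}{32(4-x^2)(6-x^2)}.
\]
So if $\eta\ll\gamma^2$ and $R\gamma\eta\to\infty$, the output tends to the origin, whatever $f$ and $x^0$ are.
\end{example}

\begin{example}[Assumption~\ref{as:tame} cannot be dropped]\label{ex:osc}
Let $\vartheta_l(x)=8^{-l}(2+(-1)^lx)$ and
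\[
D(x,y)=\dist^2(x,[-1,1])+y^2+\textstyle\sum_{l\ge1}2^{-l}\big[(y-\vartheta_l(x))_+^2+(-y-\vartheta_l(x))_+^2\big].
\]
The losses $h_{1,2}=D\pm y$ are smooth and convex, and $X^*=[-1,1]\times\{0\}$ is weak sharp of order $2$. Let $K=2$, $\gamma_g=1$, and $\gamma_\ell=4\cdot8^{-l}$. Then $F_\gamma$ tends to $\{(1,0)\}$ along even $l$ and to $\{(-1,0)\}$ along odd $l$ (Appendix~D).
\end{example}

\subsection{Losses for which drift is harmless}
A server may know the form of $h$ without knowing how the data are divided. A \emph{split} of $h$ is a tuple of $N$ smooth convex functions with average $h$. A sequence of splits is \emph{bounded} if $L_h$ and $\zeta$ are bounded along it. Let $Z$ be the linear span of $X^*-X^*$. The next result does not use Assumption~\ref{as:tame}.

\begin{theorem}[Characterization of safe losses]\label{thm:safe}
Fix $N\ge3$, $K\ge2$, and $\gamma_g\ge1$. Let $h$ be smooth and convex, with $X^*$ as in Assumption~\ref{as:main}. The following are equivalent.

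\smallskip
\noindent(a) Every $u\in\ri X^*$ has a neighborhood in $\R^n$ on which $\nabla h\perp Z$.

\noindent(b) Along every bounded sequence of splits, $F_\gamma\to X^*$ as $\gamma\to0$.

\noindent(c) Along every bounded sequence of splits, for all $f_i$ as in Assumption~\ref{as:main} and all $x^0$, we have $\dist(\hat x^R,\argmin_{X^*}f)\to0$ whenever $\gamma,\eta\to0$ and $R\gamma\eta\to\infty$.

\smallskip
\noindent The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for all $N$ and $K$.
\end{theorem}

In (b) and (c) the split may change with $\gamma$, so these are worst-case statements. For one fixed split, such as identical clients, condition (a) is sufficient but not necessary.

\begin{corollary}\label{cor:glm}
Condition (a) holds if $h$ is a finite sum of differentiable convex functions, each of which is real-analytic or has the form $x\mapsto\ell(c^\top x)$ with $\ell:\R\to\R$.
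\end{corollary}

This includes the over-parameterized least-squares loss used in the federated experiments of~\cite{source}.

\section{Convergence analysis}
In this section, we first replace the algorithm by the gradient flow of a convex function. We then read off each theorem from the behavior of that function as $\gamma\to0$. Assumption~\ref{as:main} is in force, with $\gamma L\le\frac13$ and $0\le\eta\le1$.

\subsection{Reduction to a convex function}\label{sec:red}
Index the local steps by $j=(i,k)$ with $0\le k<K$, and put $h_j=h_i$, $f_j=f_i$, $D_j=D_i$, $g_j=g_i$, and $\phi_j=h_j+\eta f_j$. For a family $u=(u_j)$ of vectors, let $\avg u_j$ be its average over the $NK$ indices, and define
\[
|u|^2:=\avg\|u_j\|^2,\qquad (Au)_{(i,k)}:=\tfrac1{K\gamma_g}\textstyle\sum_{l<k}u_{(i,l)}.
\]
The Cauchy--Schwarz inequality gives $|Au|\le|u|$. Writing $\nabla\phi(y)$ for the family $(\nabla\phi_j(y_j))$, a round started at $x$ reads
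\begin{equation}\label{eq:round}
y_j=x-\gamma\,(A\nabla\phi(y))_j,\qquad T_{\gamma,\eta}(x)=x-\gamma\avg\nabla\phi_j(y_j).
\end{equation}
A nonnegative $L$-smooth function $B$ satisfies $\|\nabla B\|^2\le2LB$, so $\sqrt B$ is $\sqrt{L/2}$-Lipschitz. For such functions $B_j$, Minkowski's inequality gives
\begin{equation}\label{eq:sqrt}
\Big|\sqrt{\avg B_j(z_j)}-\sqrt{\avg B_j(z_j')}\Big|\le\sqrt{L/2}\;|z-z'|.
\end{equation}
All estimates in this subsection depend on the split of $h$ only through $L$ and $\zeta$. They therefore hold along bounded sequences of splits.

\begin{lemma}\label{lem:sur}
The map $T=T_{\gamma,\eta}$ is nonexpansive. Suppose that it has a fixed point $p$, with local iterates $p+s_j$, and define
\[
\Psi_{\gamma,\eta}(x):=\avg\big[\phi_j(x+s_j)-\phi_j(p+s_j)\big].
\]
(i) The function $\Psi_{\gamma,\eta}$ is convex and nonnegative, and it does not depend on $p$. Its zeros are exactly the fixed points of $T$.

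\noindent(ii) The solution of $\dot v=-\nabla\Psi_{\gamma,\eta}(v)$, $v(0)=x^0$, satisfies $\sup_{r\ge0}\|x^r-v(r\gamma)\|\le\sqrt2\,\gamma L\|x^0-p\|$.
\end{lemma}

\begin{proof}
Run one round from two points $x,x'$, and let $\Delta=\nabla\phi(y)-\nabla\phi(y')$. By \eqref{eq:round}, $x-x'=y_j-y_j'+\gamma(A\Delta)_j$ for every $j$. Expanding the square and using cocoercivity, we obtain
\begin{equation}\label{eq:two}
\begin{aligned}
\|Tx-Tx'\|^2&\le\|x-x'\|^2-2\gamma\avg\langle\Delta_j,y_j-y_j'\rangle+3\gamma^2|\Delta|^2\\
&\le\|x-x'\|^2-\tfrac\gamma L|\Delta|^2.
\end{aligned}
\end{equation}

\noindent(i) Since $\avg\nabla\phi_j(p+s_j)=0$, the point $p$ minimizes the convex function $\Psi_{\gamma,\eta}$. For two fixed points, \eqref{eq:two} gives $\Delta=0$. They therefore have the same shifts $s_j$ and minimize the same function. Conversely, $\Psi_{\gamma,\eta}$ is the average of the nonnegative functions
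\begin{equation}\label{eq:breg}
B_j(x):=\phi_j(x+s_j)-\phi_j(p+s_j)-\langle\nabla\phi_j(p+s_j),x-p\rangle.
\end{equation}
If $\Psi_{\gamma,\eta}(x)=0$, then $x$ minimizes every $B_j$, so $\nabla\phi_j(x+s_j)=\nabla\phi_j(p+s_j)$. Hence $y_j=x+s_j$ solves the recursion \eqref{eq:round}, and $Tx=x$.

\smallskip
\noindent(ii) Let $\Delta^r$ correspond to the pair $(x^r,p)$. Summing \eqref{eq:two} gives $\gamma\sum_r|\Delta^r|^2\le L\|x^0-p\|^2$. For $t\in[r\gamma,(r+1)\gamma]$, interpolate the iterates by $x(t)=x^r-(t-r\gamma)\avg\Delta^r_j$. The points $z_j:=y_j-s_j=x^r-\gamma(A\Delta^r)_j$ satisfy $|z-x(t)|\le2\gamma|\Delta^r|$. With $e_j=\nabla\phi_j(z_j+s_j)-\nabla\phi_j(v+s_j)$, we have $\dot x-\dot v=-\avg e_j$. By cocoercivity,
\[
\tfrac{d}{dt}\|x-v\|^2\le-\tfrac2L|e|^2+2|e|\,|z-x|\le\tfrac L2|z-x|^2\le2L\gamma^2|\Delta^r|^2.
\]
Integrating and summing over $r$ gives $\|x(t)-v(t)\|^2\le2\gamma^2L^2\|x^0-p\|^2$ for all $t$.
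\end{proof}

The next lemma, proved in Appendix~B, supplies the fixed points.

\begin{lemma}\label{lem:fix}
For all sufficiently small $\gamma>0$ and $\eta\ge0$, the map $T_{\gamma,\eta}$ has a fixed point in a compact set that depends only on $h$ and $f$. Moreover, $F_\gamma+V=F_\gamma$ and $\sup_{p\in F_\gamma}\dist(p,X^*)\to0$.
\end{lemma}

We write $\Psi_\gamma:=\Psi_{\gamma,0}$. Since $\avg g_j=0$, we have
\[
\Psi_\gamma=\widetilde\Psi_\gamma-\min\widetilde\Psi_\gamma,\qquad\text{where }\widetilde\Psi_\gamma(x):=\avg D_j(x+s_j).
\]

\begin{lemma}\label{lem:comp}
On all of $\R^n$, we have $(1-\gamma L)^2\widetilde\Psi_\gamma\le\Lambda_\gamma\le(1+\gamma L)^2\widetilde\Psi_\gamma$. Consequently, $\Psi_\gamma\le\widetilde\Psi_\gamma\le2L\zeta^2\gamma^2$ on $X^*$, and $\Psi_\gamma\to h-h^*$ locally uniformly.
\end{lemma}

\begin{proof}
The shifts in $\Lambda_\gamma$ are $-\gamma Ag$. By \eqref{eq:round}, $s+\gamma Ag=-\gamma A\nabla D(p+s)$, and $|\nabla D(p+s)|^2\le2L\widetilde\Psi_\gamma(p)$. Since $p$ minimizes $\widetilde\Psi_\gamma$, inequality \eqref{eq:sqrt} gives
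\[
\big|\Lambda_\gamma(x)^{1/2}-\widetilde\Psi_\gamma(x)^{1/2}\big|\le\gamma L\,\widetilde\Psi_\gamma(p)^{1/2}\le\gamma L\,\widetilde\Psi_\gamma(x)^{1/2}.
\]
The rest follows because $\Lambda_\gamma\le\frac12L\zeta^2\gamma^2$ on $X^*$ and $\Lambda_\gamma\to h-h^*$ locally uniformly.
\end{proof}

The following proposition reduces the selection problem to the computation of one epi-limit, which involves only the training losses. It places no lower bound on $\eta$ in terms of $\gamma$.

\begin{proposition}\label{prop:sel}
Suppose that $R\gamma\eta\to\infty$ and $\Psi_\gamma/\eta\eto E$. Then $\Omega:=\argmin(E+f)$ is nonempty and $\dist(\hat x^R,\Omega)\to0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:fix}, choose bounded fixed points $p$ of $T_{\gamma,0}$ and $p'$ of $T_{\gamma,\eta}$. Their shifts $s$ and $s'$ are $\mathcal O(\gamma)$. The function $E$ is closed, convex, and nonnegative, and it vanishes at the cluster points of $p$. Since $f$ is coercive, $\Omega$ is nonempty, compact, and convex.

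We first show that regularization hardly changes the shifts. Put $\Delta=\nabla h(p'+s')-\nabla h(p+s)$ and $\psi=\nabla f(p'+s')$, which are bounded families. By \eqref{eq:round},
\[
e:=s'-s=-\gamma A(\Delta+\eta\psi),\qquad\avg\Delta_j=-\eta\avg\psi_j.
\]
Cocoercivity gives $\frac1L|\Delta|^2\le\avg\langle\Delta_j,p'-p+e_j\rangle\le\gamma|\Delta|^2+\mathcal O(\eta)$. Thus $|\Delta|^2=\mathcal O(\eta)$ and $|e|=\mathcal O(\gamma\sqrt\eta)$.

Let $B_j$ be the functions \eqref{eq:breg} for $\eta=0$. Up to an additive constant, $\Psi_{\gamma,\eta}/\eta$ equals
\[
\mathcal E(x):=\eta^{-1}\avg B_j(x+e_j)+\avg f_j(x+s_j').
\]
By \eqref{eq:sqrt}, the square root of the first term differs from $\sqrt{\Psi_\gamma(x)/\eta}$ by $\mathcal O(\gamma)$, uniformly in $x$. The second term tends to $f$ locally uniformly. Hence $\mathcal E\eto E+f$.

The gradient flow $v$ of $\Psi_{\gamma,\eta}$ obeys the standard bounds
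\[
\|v(t)-p'\|\le\|x^0-p'\|,\qquad\mathcal E(v(t))-\min\mathcal E\le\frac{\|x^0-p'\|^2}{2\eta t}.
\]
Epi-convergence gives $\limsup\min\mathcal E\le\min(E+f)$. So along any sequence of times with $\eta t\to\infty$, every cluster point of $v(t)$ lies in $\Omega$. With $R_0:=R/\sqrt{R\gamma\eta}$, Lemma~\ref{lem:sur}(ii) then gives $\max_{R_0\le r\le R}\dist(x^r,\Omega)\to0$. The iterates are bounded, and the indices $r<R_0$ carry total weight at most $\lceil R_0\rceil/(R+1)\to0$. The result follows from the convexity of $\dist(\cdot,\Omega)$.
\end{proof}

\subsection{The hidden hierarchy}
We use the following published results.

\begin{fact}[{\cite[Proposition~5.2]{miller}; see also~\cite{vdm}}]\label{fact:puiseux}
Let $M:P\times(0,\gamma_0)\to\R$ be globally subanalytic. There is a finite set $\mathcal Q\subset\mathbb Q$ such that, for each $\pi\in P$, either $M(\pi,\gamma)=0$ for all small $\gamma$, or $M(\pi,\gamma)/\gamma^\rho$ has a finite nonzero limit as $\gamma\downarrow0$ for some $\rho\in\mathcal Q$.
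\end{fact}

\begin{fact}\label{fact:flow}
For a proper closed convex function $E$ on $\R^n$ and $z\in\overline{\dom E}$, let $S_t^Ez$ be the solution of $\dot v\in-\partial E(v)$, $v(0)=z$. If $E$ has a minimizer, then $S^E_tz$ converges to a minimizer as $t\to\infty$~\cite{bruck}. If $E_l\eto E$ for finite convex functions $E_l$, and $z_l\to z$, then $S_t^{E_l}z_l\to S_t^Ez$ for every $t\ge0$ (\cite[Theorem~3.66]{attouch84} with~\cite[Theorem~3.16]{brezis}).
\end{fact}

\begin{proposition}\label{prop:hier}
Let Assumption~\ref{as:tame} hold. There are $m$, $\rho_q$, $X_q$, and $\Phi_q$ as in Theorem~\ref{thm:hier} such that $F_\gamma\to X_m$ and

\smallskip
\noindent(i) $\Psi_\gamma/\epsilon\eto\I_{X_q}$ whenever $\epsilon>0$ and $\gamma^{\rho_{q+1}}\ll\epsilon\ll\gamma^{\rho_q}$, for $0\le q\le m$;

\noindent(ii) $\Psi_\gamma/\gamma^{\rho_q}\eto\Phi_q$, for $1\le q\le m$.
\end{proposition}

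\begin{proof}
For $\delta\in(0,1]$, let $M(x,\delta,\gamma):=\min_{\|z-x\|\le\delta}\Psi_\gamma(z)$. The lower and upper epi-limits of $\Psi_\gamma/\epsilon$ at $x$ are
\begin{equation}\label{eq:epi}
\sup_{\delta}\,\liminf M(x,\delta,\gamma)/\epsilon\qquad\text{and}\qquad\sup_{\delta}\,\limsup M(x,\delta,\gamma)/\epsilon,
\end{equation}
see~\cite[Chapter~7]{rw}. If $x\notin X^*$ and $\epsilon\to0$, both are $+\infty$ by Lemma~\ref{lem:comp}.

Now let $x\in X^*$. By $V$-invariance, it suffices to consider $x$ in the compact set $X^*\cap V^\perp$. By Lemmas~\ref{lem:sur}(i) and~\ref{lem:fix}, for small $\gamma$ the value $\Psi_\gamma(z)$ can be computed from any fixed point in a fixed ball. So the graph of $M$ is defined by a first-order formula involving only the restrictions of the $h_i$ and their gradients to a fixed ball. These restrictions are globally subanalytic, and hence so is $M$~\cite{vdm}.

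Let $\nu(x,\delta)\in\mathcal Q\cup\{\infty\}$ be the exponent of $M(x,\delta,\cdot)$ given by Fact~\ref{fact:puiseux}, where $\infty$ means that this function is eventually zero. It is at least $2$ by Lemma~\ref{lem:comp}. It is nondecreasing in $\delta$ and takes finitely many values, so it equals a constant $\nu(x)$ for all small $\delta$. Let $\rho_1<\dots<\rho_m$ be the finite values of $\nu$ on $X^*$, and define
\[
X_q:=\{x\in X^*:\nu(x)>\rho_q\}.
\]
These sets decrease strictly. If $x\in X_q$, then $M(x,\delta,\gamma)=\mathcal O(\gamma^{\rho_{q+1}})$ for every $\delta$. If $x\in X^*\setminus X_q$, then $\liminf M(x,\delta,\gamma)/\gamma^{\rho_q}>0$ for small $\delta$. By \eqref{eq:epi}, this proves (i), which also shows that $X_q$ is closed and convex.

For $\epsilon=\gamma^{\rho_q}$, the inner limits in \eqref{eq:epi} exist in $[0,\infty]$, so an epi-limit $\Phi_q$ exists. It is zero on $X_q$, positive elsewhere, and infinite outside $X_{q-1}$. Every closed ball about a point of $X_{q-1}$ contains points $z$ with $\Psi_\gamma(z)=\mathcal O(\gamma^{\rho_q})$, and their cluster points lie in $\dom\Phi_q$. Thus $\overline{\dom\Phi_q}=X_{q-1}$.

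Finally, $\nu(x)=\infty$ means that $\dist(x,F_\gamma)\to0$. By (i) with $q=m$, every cluster point of fixed points lies in $X_m$, and such a cluster point exists by Lemma~\ref{lem:fix}. Hence $F_\gamma\to X_m\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Cases i and ii follow from Propositions~\ref{prop:sel} and~\ref{prop:hier}, with $E=\I_{X_q}$ and $E=\Phi_q/c$, respectively.

\smallskip
\noindent[Case iii] On bounded sets, $T_{\gamma,\eta}-T_{\gamma,0}=\mathcal O(\gamma\eta)$. The iterates are bounded and $T_{\gamma,0}$ is nonexpansive, so setting $\eta=0$ changes the first $R$ iterates by $\mathcal O(R\gamma\eta)\to0$. We may thus assume that $\eta=0$. Let $v$ be the gradient flow of $\Psi_\gamma$ from $x^0$. We prove by induction on $q$ that
\begin{equation}\label{eq:claim}
v(\tau)\to u_q\quad\text{whenever}\quad\gamma^{\rho_{q+1}}\ll1/\tau\ll\gamma^{\rho_q}.
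\end{equation}
Put $\Phi_0=h-h^*$ and $u_{-1}=x^0$. Let $\tau_0=0$ if $q=0$, and $\tau_0=\gamma^{-(\rho_{q-1}+\rho_q)/2}$ otherwise. By the induction hypothesis, $v(\tau_0)\to u_{q-1}\in\overline{\dom\Phi_q}$. The curve $t\mapsto v(\tau_0+t\gamma^{-\rho_q})$ is the gradient flow of $\Psi_\gamma/\gamma^{\rho_q}$. Fix $t>0$ and let $\tau_1=\tau_0+t\gamma^{-\rho_q}$. Then $v(\tau_1)\to S_t^{\Phi_q}u_{q-1}$ by Fact~\ref{fact:flow}, and eventually $\tau_1\le\tau$.

By Proposition~\ref{prop:hier}(i), there are points $z\to u_q$ with $\tau\Psi_\gamma(z)\to0$. Since $\Psi_\gamma$ is convex and nonnegative, the derivative of $\|v-z\|^2$ along the flow is at most $2\Psi_\gamma(z)$. Hence $\|v(\tau)-z\|^2\le\|v(\tau_1)-z\|^2+2\tau\Psi_\gamma(z)$, and so
\[
\limsup\|v(\tau)-u_q\|\le\|S_t^{\Phi_q}u_{q-1}-u_q\|.
\]
Letting $t\to\infty$ proves \eqref{eq:claim}. It applies to $\tau=r\gamma$ for all $r$ between $R_0:=R/\sqrt{R\gamma^{1+\rho_q}}$ and $R$. Since $R_0\ll R$, Lemma~\ref{lem:sur}(ii) gives $\hat x^R\to u_q$, as at the end of the proof of Proposition~\ref{prop:sel}.
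\end{proof}

\subsection{The form of the hidden objectives}
\begin{proof}[Proof of Theorem~\ref{thm:theta}]
(i) By Proposition~\ref{prop:hier}, $\gamma^{-2}\Psi_\gamma$ epi-converges to $\Phi_1$ if $\rho_1=2$, and to $\I_{X^*}$ otherwise. In the first case the limit is not constant on $X^*$, because $X_1\ne X_0$. The function $\gamma\mapsto\gamma^{-2}\min\widetilde\Psi_\gamma$ is bounded and globally subanalytic, so it converges. Thus $\gamma^{-2}\widetilde\Psi_\gamma$ has an epi-limit $\Theta$, which differs from the previous limit by a constant. By Lemma~\ref{lem:comp}, $\gamma^{-2}\Lambda_\gamma\eto\Theta$ and $\dom\Theta=X^*$.

\smallskip
\noindent(ii) The function $(x,\gamma)\mapsto\Lambda_\gamma(x)$ is jointly convex. Let $x,x'\in X^*$, $\alpha,\alpha'>0$, and $\lambda\in(0,1)$, and put $x_\lambda=\lambda x+(1-\lambda)x'$. Take recovery sequences for $x$ at the stepsizes $\alpha\gamma$ and for $x'$ at the stepsizes $\alpha'\gamma$. Applying joint convexity, dividing by $\gamma^2$, and passing to the limit, we obtain
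\[
\big(\lambda\alpha+(1-\lambda)\alpha'\big)^2\,\Theta(x_\lambda)\le\lambda\alpha^2\Theta(x)+(1-\lambda)\alpha'^2\Theta(x').
\]
Suppose that $\Theta(x)=0$. Letting $\alpha'\to0$ gives $\Theta(x_\lambda)=0$, and lower semicontinuity gives $\Theta(x')=0$. If instead $\Theta>0$ on $X^*$, choose $\alpha=1/\Theta(x)$ and $\alpha'=1/\Theta(x')$. The inequality becomes $1/\Theta(x_\lambda)\ge\lambda/\Theta(x)+(1-\lambda)/\Theta(x')$.

\smallskip
\noindent(iii) On $X^*\times\R^n$, the functions $(x,d)\mapsto t^{-2}D_i(x+td)$ are convex and lie between $0$ and $\frac L2\|d\|^2$. By Fact~\ref{fact:puiseux} they converge pointwise, and hence locally uniformly on $\ri X^*\times\R^n$~\cite[Theorem~10.8]{rock}. Evaluating $\Lambda_\gamma$ at $x+\gamma d$ gives $\Theta(x)\le\avg Q_i(x,d-t_kg_i)$ for every $d$.

Conversely, let $x_\gamma\to x$ be a recovery sequence. By \eqref{eq:sqrt}, $\sqrt{h(x_\gamma)-h^*}\le\sqrt{\Lambda_\gamma(x_\gamma)}+\mathcal O(\gamma)=\mathcal O(\gamma)$. By weak sharpness, $x_\gamma=\Pi_{X^*}x_\gamma+\gamma d_\gamma$ with $d_\gamma$ bounded. Along a subsequence, $d_\gamma\to d$. Since $\Pi_{X^*}x_\gamma\to x$, locally uniform convergence gives $\Theta(x)=\avg Q_i(x,d-t_kg_i)$. Formula \eqref{eq:theta} follows by inserting $Q_i(x,d)=\frac12d^\top H_id$ and minimizing over $d$.
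\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\rho\ge2$ be rational, let $\lambda>0$, and let $\omega:C\to(0,\infty)$ be continuous, concave, and semialgebraic. The function $(c,e)\mapsto|e|^\rho\omega(c)^{1-\rho}$ is convex on $C\times\R$, because the perspective $|e|^\rho t^{1-\rho}$ is jointly convex and nonincreasing in $t>0$. Its Moreau envelope
\[
D(x,y):=\min_{c\in C,\ e\in\R}\Big\{|e|^\rho\omega(c)^{1-\rho}+\tfrac1\lambda\|x-c\|^2+\tfrac1\lambda(y-e)^2\Big\}
\]
is convex, $\frac2\lambda$-smooth, semialgebraic, and even in $y$. Its zero set is $C\times\{0\}$. Let $h_{1,2}=D\pm\zeta y$, where $\zeta^{-\rho}=\frac1K\sum_kt_k^\rho$. Then $h=D_1=D_2=D$.

Put $W=\omega+\lambda$ if $\rho=2$, and $W=\omega^{\rho-1}$ if $\rho>2$. For $d\in\R$ and $x_\gamma\to x\in C$, we claim that
\begin{equation}\label{eq:env}
\gamma^{-\rho}D(x,\gamma d)\le|d|^\rho/W(x)\le\liminf\gamma^{-\rho}D(x_\gamma,\gamma d).
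\end{equation}
If $\rho=2$, minimizing over $e$ gives $D(x,y)=\min_{c\in C}\{\lambda^{-1}\|x-c\|^2+y^2/W(c)\}$. This yields \eqref{eq:env}, and also $D\ge\dist^2(\cdot,X^*)/\max W$. If $\rho>2$, the choice $(c,e)=(x,\gamma d)$ gives the first inequality. For the second, if $D(x_\gamma,\gamma d)=\mathcal O(\gamma^\rho)$, then the minimizers satisfy $c\to x$ and $e=\gamma d+\mathcal O(\gamma^{\rho/2})=\gamma(d+o(1))$.

Since $\Lambda_\gamma$ is convex and even in $y$, we have $\Lambda_\gamma(x,y)\ge\Lambda_\gamma(x,0)=\frac1K\sum_kD(x,\gamma t_k\zeta)$. By \eqref{eq:env}, $\gamma^{-\rho}\Lambda_\gamma$ epi-converges to the function equal to $1/W$ on $X^*$ and to $+\infty$ elsewhere.

\smallskip
\noindent(i) Take $\rho=2$, $0<\lambda<\min w$, and $\omega=w-\lambda$.

\smallskip
\noindent(ii) Take $C=[-1,1]$ and $\omega(c)=2+c$. By Lemma~\ref{lem:comp}, $\gamma^{-\rho}\widetilde\Psi_\gamma$ has the epi-limit just found. Its minimizers are bounded, so its minimum values converge. Hence the epi-limit of $\gamma^{-\rho}\Psi_\gamma$ equals $1/W-\min(1/W)$ on $X^*$, which is finite and vanishes only at $(1,0)$. In the notation of Proposition~\ref{prop:hier}, $\nu=\rho$ on $X^*\setminus\{(1,0)\}$, and $\nu(1,0)=\infty$ because $X_m\ne\emptyset$.

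For several exponents, add such instances in separate pairs of variables. The algorithm decouples, so $\Psi_\gamma$ is the sum of the functions of the blocks and $\nu$ is the minimum of their exponents. Its finite values are exactly the prescribed ones. The empty set of exponents is realized by $h_1=h_2=\|\cdot\|^2$.
\end{proof}

\subsection{Losses for which drift is harmless}
\begin{lemma}\label{lem:cyl}
Let $u+(Z\cap\B_\delta)\subset X^*$, and let $D$ be a smooth convex function that vanishes on $X^*$. If $D$ is affine on $z+(Z\cap\B_\delta)$ for every $z\in u+\B_\delta$, then $\nabla D\perp Z$ on $u+\B_\delta$.
\end{lemma}

\begin{proof}
For $d\in Z\cap\B_\delta$, we have $\langle\nabla D(z+d)-\nabla D(z),d\rangle=0$. By cocoercivity, $\nabla D(z+d)=\nabla D(z)$. So $z\mapsto D(z+d)-D(z)$ is constant on $u+\B_\delta$, and it is zero at $z=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
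(a)$\Rightarrow$(b). Fix $u\in\ri X^*$. Choose $\delta$ with $u+(Z\cap\B_\delta)\subset X^*$ and $\nabla h\perp Z$ on $u+\B_{2\delta}$. Then $h$ is constant on the sets $z+(Z\cap\B_\delta)$ of Lemma~\ref{lem:cyl}. Convex functions with a constant sum are affine. So for every split, $\nabla D_i\perp Z$ on $u+\B_\delta$.

Take bounded points $p\in F_\gamma$, and let $d=u-\Pi_{X^*}p\in Z$. By Lemma~\ref{lem:fix}, $p+d\to u$, and the shifts $s_j$ tend to zero. So eventually $\langle\nabla\Psi_\gamma(p+d),d\rangle=0$. Convexity gives $\Psi_\gamma(p+d)\le\Psi_\gamma(p)=0$, that is, $p+d\in F_\gamma$. Thus $\dist(u,F_\gamma)\to0$ for all $u\in\ri X^*$, and hence for all $u\in X^*$. Together with Lemma~\ref{lem:fix}, this proves (b).

\smallskip
\noindent(b)$\Rightarrow$(c). By (b) and Lemma~\ref{lem:comp}, $\Psi_\gamma/\eta\eto\I_{X^*}$ for every sequence $\eta\to0$. Proposition~\ref{prop:sel} applies.

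\smallskip
\noindent(c)$\Rightarrow$(b). Suppose that (b) fails. By Lemma~\ref{lem:fix} and the compactness of set convergence~\cite[Theorem~4.18]{rw}, along a subsequence $F_\gamma\to F$, where $F\ne\emptyset$ omits some $z\in X^*$. At the $l$th term, choose $\eta\le1/l$ so small that $\Psi_\gamma/\eta\ge l$ on the compact set $\{x:\|x\|\le l,\ \dist(x,F_\gamma)\ge1/l\}$. Then $\Psi_\gamma/\eta\eto\I_F$. Take $f_i=\frac12\|\cdot-z\|^2$ and $R\ge l/(\gamma\eta)$. Proposition~\ref{prop:sel} gives $\hat x^R\to\Pi_Fz\ne z$, so (c) fails.

\smallskip
\noindent(b)$\Rightarrow$(a). The idea is to probe $h$ with two clients that hold a very small share of it. For $e\in\R^n$, define
\[
\Sigma_e(x):=\textstyle\sum_{k=0}^{K-1}\big[h(x+ke)+h(x-ke)\big],\qquad Y_e:=\argmin_{X^*}\Sigma_e.
\]
The set $Y_e$ is nonempty, closed, convex, and $V$-invariant. We first show that $Y_{e_l}\to X^*$ for every sequence $e_l\to0$. Take $\gamma=\|e_l\|+1/l$ and $g=e_l/\gamma_\ell$, so that $\|g\|\le K\gamma_g$. For $\epsilon\in(0,1)$, consider the split
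\[
h_{1,2}=\epsilon h\pm\langle g,\cdot\rangle,\qquad h_i=\tfrac{N-2\epsilon}{N-2}\,h\quad(i\ge3).
\]
These splits are bounded uniformly in $l$ and $\epsilon$. Fix a large $l$, let $\epsilon\to0$, and take any $p\in F_\gamma\cap V^\perp$. These points are bounded by Lemma~\ref{lem:fix}.

The clients $i\ge3$ have identical iterates, and the linear terms of the first two clients cancel in the fixed-point equation. This gives $\frac1K\sum_k\nabla h_3(y_{3,k})=\mathcal O(\epsilon)$. Let $\mu=\max_k\|\nabla h_3(y_{3,k})\|$. Any two iterates of client $3$ are at most $\gamma\mu$ apart, so each of its gradients is within $\gamma L\mu\le\mu/3$ of their mean. Hence $\mu=\mathcal O(\epsilon)$. It follows that
\[
\nabla h(p)=\mathcal O(\epsilon),\quad s_{(1,k)}=-ke_l+\mathcal O(\epsilon),\quad s_{(2,k)}=ke_l+\mathcal O(\epsilon),\quad s_{(i,k)}=\mathcal O(\epsilon)\ \ (i\ge3).
\]
Let $x\in X^*$ and consider the inequality $\widetilde\Psi_\gamma(p)\le\widetilde\Psi_\gamma(x)$. The terms with $i\ge3$ are nonnegative on the left and $\mathcal O(\epsilon^2)$ on the right. Dividing by $\epsilon$ gives $\Sigma_{e_l}(p)\le\Sigma_{e_l}(x)+\mathcal O(\epsilon)$. So every cluster point of $p$ lies in $Y_{e_l}$, and we can choose $\epsilon=\epsilon_l$ with $F_\gamma\subset Y_{e_l}+\B_{1/l}$. Applying (b) to the resulting sequence of splits gives $Y_{e_l}\to X^*$.

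Now fix $u\in\ri X^*$. The sets $Y_e$ are closed convex subsets of $u+Z$ that converge to $X^*$ as $e\to0$. By separation within $u+Z$, there is $\delta>0$ such that $u+(Z\cap\B_\delta)\subset Y_e$ for all $e\in\B_\delta$. The function $\Sigma_e$ is constant on this set, so each of its terms is affine there. The term with $k=1$ shows that $h$ is affine on $u+e+(Z\cap\B_\delta)$. Lemma~\ref{lem:cyl} with $D=h-h^*$ gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Let $u\in\ri X^*$, and subtract from each summand its linearization at $u$. The new summands are of the same types, are nonnegative, and add up to $h-h^*$. So they vanish on $X^*$. An analytic summand then vanishes on $u+Z$, and by convexity it is $Z$-invariant~\cite[Theorem~8.6]{rock}. A summand $\ell(c^\top x)$ is $Z$-invariant if $c\perp Z$. Otherwise $c^\top u$ is an interior point of the interval $c^\top X^*$, so the summand vanishes near $u$.
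\end{proof}

\section{Concluding remarks}
We have shown that local steps on heterogeneous convex losses carry their own selection rule. For subanalytic losses, this rule is a finite hierarchy of convex objectives, and the regularization parameter decides where the intended objective $f$ ranks in it. The condition $\eta\gg\gamma^2$ ranks $f$ first on every instance and cannot be weakened in general. It can be dropped for all splits exactly when $h$ is locally invariant along its solution set.

The selection results are asymptotic, and we give no rates for them. They do not cover random client sampling, or gradient noise of fixed variance when $\eta\lesssim\gamma$. They also do not cover nonconvex client losses, for which Lemma~\ref{lem:basic} fails.

\section{Appendix}
\noindent{\bf A\quad Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Define $g_i$ and $D_i$ from one point $x^*\in X^*$. Since $\nabla h(x^*)=0$, we have $\sum_ig_i=0$ and $\frac1N\sum_iD_i=h-h^*$. Each $D_i$ is nonnegative by convexity, so each vanishes on $X^*$. Every point of $X^*$ therefore minimizes $D_i$, which gives $\nabla h_i=g_i$ on $X^*$. This proves the independence of $x^*$. A finite convex function that is constant on $x^*+V$ is $V$-invariant~\cite[Theorem~8.6]{rock}.
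\end{proof}

\noindent{\bf B\quad Proof of Lemma~\ref{lem:fix}}
\begin{proof}
Let $G(x)=(x-T_{\gamma,\eta}x)/\gamma$. On bounded sets, $y_j=x+\mathcal O(\gamma)$. Also, $\avg\nabla h_j(y_j)=\avg\nabla D_j(y_j)$ is orthogonal to $V$. Hence, uniformly on bounded sets,
\[
G(x)=\nabla h(x)+\mathcal O(\gamma+\eta),\qquad\Pi_VG(x)=\eta\big(\Pi_V\nabla f(x)+\mathcal O(\gamma)\big).
\]
By coercivity, choose $\Gamma>0$ such that $f(x)\ge f(x-\Pi_Vx)+1$ whenever $\dist(x,X^*)\le1$ and $\|\Pi_Vx\|=\Gamma$. Fix $\delta\in(0,1]$, and consider the compact convex set
\[
U=\{x:\dist(x,X^*)\le\delta,\ \|\Pi_Vx\|\le\Gamma\}.
\]
For $x\in U$, both $\Pi_{X^*}x$ and $x-\Pi_Vx$ lie in $U$. For small $\gamma$ and $\eta$, the convexity of $h$ and $f$ gives, for all $x\in U$,
\begin{align}
\langle G(x),x-\Pi_{X^*}x\rangle&\ge h(x)-h^*-\mathcal O(\gamma+\eta)>0&&\text{if }\dist(x,X^*)=\delta,\label{eq:b1}\\
\langle G(x),\Pi_Vx\rangle&\ge\eta(1-\mathcal O(\gamma))>0&&\text{if }\|\Pi_Vx\|=\Gamma\text{ and }\eta>0.\label{eq:b2}
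\end{align}
Brouwer's theorem, applied to $x\mapsto\Pi_U(x-G(x))$, gives $p\in U$ with $\langle G(p),p-z\rangle\le0$ for all $z\in U$. By \eqref{eq:b1}, $\dist(p,X^*)<\delta$. If $\eta>0$, then $\|\Pi_Vp\|<\Gamma$ by \eqref{eq:b2}. If $\eta=0$, then $G(p)\perp V$. In both cases $z=p-tG(p)$ lies in $U$ for small $t>0$, so $G(p)=0$.

The set $F_\gamma=\argmin\avg D_j(\cdot+s_j)$ is convex and $V$-invariant. By \eqref{eq:b1} and this invariance, it has no point at distance exactly $\delta$ from $X^*$. It has a point at a smaller distance, so all of its points are at a smaller distance.
\end{proof}

\noindent{\bf C\quad Proof of Remark~\ref{rem:noise}}
\begin{proof}
Let $x,y_j$ belong to the noisy run and $x',y_j'$ to the exact run, and let $\xi_j$ be the gradient errors. The first inequality in \eqref{eq:two} holds with $\Delta+\xi$ in place of $\Delta$. Unbiasedness gives $\mathbb E\langle\xi_j,y_j-y_j'\rangle=0$ and $\mathbb E|\Delta+\xi|^2\le\mathbb E|\Delta|^2+\sigma^2$. By cocoercivity, and by strong convexity at the steps with $k=0$,
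\[
2\avg\langle\Delta_j,y_j-y_j'\rangle\ge\tfrac1L|\Delta|^2+\tfrac{\eta\mu_f}K\|x-x'\|^2.
\]
So the mean squared distance $d_r$ after $r$ rounds satisfies $d_{r+1}\le(1-\gamma\eta\mu_f/K)\,d_r+3\gamma^2\sigma^2$. Since $d_0=0$, the bound follows.
\end{proof}

\noindent{\bf D\quad Proof for Example~\ref{ex:osc}}
\begin{proof}
By symmetry, $T_{\gamma,0}$ maps the line $y=0$ to itself. From $(x,0)$ with $|x|\le1$, the first local step leads to $(x,\mp\gamma_\ell)$. The round therefore changes $x$ by
\[
-\gamma_\ell\,\partial_xD(x,\gamma_\ell)=2\gamma_\ell\textstyle\sum_{l'\ge l}(-1)^{l'}16^{-l'}\big(\gamma_\ell-\vartheta_{l'}(x)\big),
\]
because $\vartheta_{l'}(x)>\gamma_\ell$ for $l'<l$. The first term of the sum has magnitude at least $16^{-l}8^{-l}$, and the others add up to at most $\frac4{15}16^{-l}8^{-l}$. So the change has the sign $(-1)^l$ on all of $[-1,1]$. By nonexpansiveness, the change is a nonincreasing function of $x$ on the whole line. Hence every fixed point on the line has $(-1)^lx>1$. The set $F_\gamma$ is convex and symmetric in $y$, so the same holds for all its points. Lemma~\ref{lem:fix} completes the proof.
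\end{proof}

\end{document}
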